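\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\law}{\xrightarrow{\mathcal{L}}}

\title{A Short Proof of the Limit Theorems for Drift Estimation of the Mixed Sub-fractional Ornstein-Uhlenbeck Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the strong consistency and of the three limit laws of the least squares estimator for the mixed sub-fractional Ornstein-Uhlenbeck process, for every Hurst parameter $H\in(1/2,1)$. The proof rests on one lemma about the covariance of the process and on the eigenvalues of that covariance. It confirms the rates stated by Cai, Wang and Xiao. It also shows that each of their three limit distributions needs a correction, and we prove the corrected statement.
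\end{abstract}

\section{Introduction}

Ornstein-Uhlenbeck processes with fractional noise are a standard model for memory in volatility, as in Comte and Renault \cite{CR98}, and their use requires an estimate of the drift. For fractional Brownian motion (fBm), Hu and Nualart \cite{HN10} proved that the least squares estimator (LSE for short) is asymptotically normal when $1/2\le H<3/4$. Hu, Nualart and Zhou \cite{HNZ} treated the other values of $H$.

Cai, Wang and Xiao \cite{CWX} took as noise the sum of a Brownian motion and an independent sub-fractional Brownian motion (sfBm), whose increments are not stationary. Their main results, Theorems 1 and 2 of \cite{CWX}, are the strong consistency of the LSE and its limit laws for $H<3/4$, $H=3/4$ and $H>3/4$. Their proof uses ergodicity, the Garsia-Rodemich-Rumsey inequality, the fourth moment theorem and the asymptotics of several fourfold integrals, the principal ones being imported from \cite{HN10,HNZ}. Chen and Zhou \cite{CZ} later treated a class of noises containing the sfBm, without a Brownian component, and obtained limit laws for $H<3/4$. They also use the fourth moment theorem and import the estimates for fBm.

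Why is a shorter proof possible? Up to a boundary term, the numerator of the estimation error is a multiple of its centered denominator $\int_0^TX_t^2dt$. The law of this integral depends only on the eigenvalues of the covariance $r(s,t)=\E X_sX_t$. Moreover $r(s,s+h)$ \emph{increases} with $s$, which is a sufficient substitute for stationarity. Each of the three regimes then comes down to one application of monotone or dominated convergence. We need none of the tools listed above, and we import no estimate or limit theorem for fractional processes.

Several ingredients are known. The closest in method is the work of Sottinen and Viitasaari \cite{SV}, who study $\int_0^TX_t^2dt$ through its covariance and obtain Gaussian limits for a moment estimator when the noise has stationary increments. Our normality criterion is a qualitative form of their Lemma 3.5. They derive it from the fourth moment theorem, while we use the classical diagonalization of a Gaussian quadratic form. The kernel identity \eqref{eq:kernel} appears in \cite[(3.1)--(3.4)]{CZ}, where it serves to express the denominator through the numerator; we use it in the other direction. Decay estimates for Ornstein-Uhlenbeck covariances can be found in \cite{CKM,ES}. Obtaining a non-Gaussian limit from a rescaled covariance goes back to Rosenblatt \cite{Ro}; see also \cite{VT}. Our contribution is the monotone comparison in Lemma \ref{lem:cov}, the resulting common proof of all the regimes, and the corrected limits.

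\begin{remark}
Theorem 2 of \cite{CWX} is not correct as printed. A term is missing from the variance for $H<3/4$, a constant is wrong for $H=3/4$, and for $H>3/4$ the limit is not the stated Rosenblatt variable. Theorem \ref{th:laws} below has the same estimator, hypotheses and rates, with the correct limits. Section \ref{sec:compare} compares the two statements.
\end{remark}

Section \ref{sec:pre} fixes the notation and states the textbook facts we use. Section \ref{sec:est} presents the estimator and the two theorems, which are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}

Throughout, $1/2<H<1$, $\vartheta>0$ and
$$
\beta=2-2H\in(0,1),\qquad \alpha_H=H(2H-1),\qquad k(x)=\alpha_H|x|^{-\beta}.
$$
The letter $C$ denotes constants depending only on $H$ and $\vartheta$, and $N_1,N_2,\dots$ denote independent standard normal variables.

\subsection{Mixed sub-fractional Brownian motion}

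The sfBm $S^H$ is the continuous centered Gaussian process with covariance
$$
\E S^H_sS^H_t=s^{2H}+t^{2H}-\tfrac12\left(|t-s|^{2H}+(t+s)^{2H}\right)=\int_0^s\!\!\int_0^tK(u,v)\,dv\,du,
$$
where $K(u,v)=k(u-v)-k(u+v)$ for $u,v>0$. We set $K=0$ outside $(0,\infty)^2$. The kernel $K$ is homogeneous of degree $-\beta$, and for all real $u\ne v$,
\begin{equation}\label{eq:Kmono}
0\le K(s+u,s+v)\uparrow k(u-v)\qquad\text{as } s\uparrow\infty .
\end{equation}
The mixed sfBm is $\xi=W+S^H$, where $W$ is a Brownian motion independent of $S^H$. Its Wiener integrals $\xi(f)=\int_0^Tf\,d\xi$ satisfy
\begin{equation}\label{eq:inner}
\E\,\xi(f)\xi(g)=\int_0^Tf(u)g(u)\,du+\int_0^T\!\!\int_0^Tf(u)g(v)K(u,v)\,du\,dv .
\end{equation}
Since $k$ is locally integrable, this inner product defines a norm equivalent to that of $L^2[0,T]$.

\subsection{Double integrals and a maximal inequality}

We use three standard facts. For the first two see \cite[Chapter 2]{NP}, and for the third see \cite[Theorem I.2.1]{RY} and its proof.

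\begin{description}
\item[(F1)] For $\varphi\in L^2([0,T]^2)$, the Skorohod integral $\int_0^T\xi(\varphi(\cdot,t))\,\delta\xi_t$ equals the double integral $I_2(\varphi)$. The map $I_2:L^2([0,T]^2)\to L^2(\Omega)$ is linear and bounded, it depends only on the symmetrization of $\varphi$, and $I_2(f\otimes f)=\xi(f)^2-\E\,\xi(f)^2$.

\item[(F2)] For symmetric $\varphi\in L^2([0,1]^2)$, let $J(\varphi)=\int_0^1\!\int_0^1\varphi(x,y)\,dB_x\,dB_y$ be the double Wiener-It\^o integral with respect to a standard Brownian motion $B$. Then $J$ is linear and $\E J(\varphi)^2=2\|\varphi\|_{L^2}^2$. Also, $J(\varphi)$ has the law of $\sum_j\lambda_j(N_j^2-1)$, where the $\lambda_j$ are the eigenvalues of the integral operator with kernel $\varphi$.

\item[(F3)] (Kolmogorov) If a continuous process on $[0,1]$ satisfies $\E|Y_t-Y_s|^4\le L|t-s|^2$, then $\E\sup_t|Y_t-Y_0|^4\le cL$ with an absolute constant $c$.
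\end{description}

\section{Drift estimation for the msfOU process}\label{sec:est}

The mixed sub-fractional Ornstein-Uhlenbeck (msfOU) process solves
\begin{equation}\label{eq:sde}
dX_t=-\vartheta X_t\,dt+d\xi_t,\qquad X_0=0 .
\end{equation}
Thus $X_t=\xi(f_t)$ with $f_t(u)=e^{-\vartheta(t-u)}\mathbf 1_{[0,t]}(u)$. We write
$$
r(s,t)=\E X_sX_t,\qquad Q_T=\int_0^TX_t^2\,dt,\qquad p=\frac1{2\vartheta}+H\Gamma(2H)\vartheta^{-2H}.
$$

\subsection{Least squares estimator}

As in \cite{HN10,CWX}, the LSE is defined with the Skorohod integral:
$$
\bar\vartheta_T=\vartheta-\frac{1}{Q_T}\int_0^TX_t\,\delta\xi_t .
$$

\begin{lem}\label{lem:id}
For every $T>0$,
\begin{equation}\label{eq:error}
\bar\vartheta_T-\vartheta=-\frac{\vartheta\,(Q_T-\E Q_T)+\frac12\,(X_T^2-\E X_T^2)}{Q_T}.
\end{equation}
\end{lem}

\begin{proof}
For $u,v\in[0,T]$, integrating over $t\in[u\vee v,T]$ gives
\begin{equation}\label{eq:kernel}
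\vartheta\int_0^Tf_t(u)f_t(v)\,dt+\tfrac12f_T(u)f_T(v)=\tfrac12e^{-\vartheta|u-v|}.
\end{equation}
The right side is a.e.\ the symmetrization of $(u,v)\mapsto f_v(u)$. Apply $I_2$ to both sides and use (F1).
\end{proof}

\begin{remark}
By \eqref{eq:inner} and \eqref{eq:kernel}, formula \eqref{eq:error} can be rewritten as
$$
\bar\vartheta_T=\frac1{Q_T}\left(-\frac{X_T^2}2+\frac T2+\int_0^T\!\!\int_0^te^{-\vartheta(t-s)}K(s,t)\,ds\,dt\right),
$$
which is the explicit form of the LSE given in \cite{CWX}.
\end{remark}

We now state the main results. All limits are taken as $T\to\infty$.

\begin{thm}\label{th:cons}
For every $H\in(1/2,1)$, almost surely $Q_T/T\to p$ and $\bar\vartheta_T\to\vartheta$.
\end{thm}

\begin{thm}\label{th:laws}
If $1/2<H<3/4$, then
\begin{equation}\label{eq:law1}
\sqrt T\,(\bar\vartheta_T-\vartheta)\law\mathcal N\left(0,\frac{V_H}{p^2}\right),
\end{equation}
where
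\begin{equation}\label{eq:V}
V_H=\frac1{2\vartheta}+4H^2\Gamma(2H)\,\vartheta^{-2H}+H^2\Gamma(2H)^2(4H-1)\left(1-\frac1{\cos2\pi H}\right)\vartheta^{1-4H}.
\end{equation}
If $H=3/4$, then
\begin{equation}\label{eq:law2}
\sqrt{\frac T{\log T}}\,(\bar\vartheta_T-\vartheta)\law\mathcal N\left(0,\frac9{16\,\vartheta^2p^2}\right).
\end{equation}
If $3/4<H<1$, then
\begin{equation}\label{eq:law3}
T^{2-2H}(\bar\vartheta_T-\vartheta)\law-\frac{J(K)}{\vartheta p},
\end{equation}
where $J(K)=\alpha_H\int_0^1\!\int_0^1\left(|x-y|^{2H-2}-(x+y)^{2H-2}\right)dB_x\,dB_y$.
\end{thm}

\subsection{Comparison with the earlier statement}\label{sec:compare}

The following remarks are not used in the proofs.

\begin{remark}
Let $H<3/4$. By the reflection formula,
$$
\frac{\Gamma(3-4H)\Gamma(4H-1)}{\Gamma(2H)\Gamma(2-2H)}=-\frac1{\cos2\pi H},
$$
so the variance in \cite{CWX} is that of \eqref{eq:law1} without the middle term of \eqref{eq:V}. The proof there splits the double integral into a $dW\,dW$ part and a $dS^HdS^H$ part, and omits the $dW\,dS^H$ part. As a check, at $H=1/2$ the noise is a multiple of a Brownian motion. There $V_H/p^2$ equals the classical value $2\vartheta$, whereas the formula of \cite{CWX} gives $\vartheta$.
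\end{remark}

\begin{remark}
For $H=3/4$, the variance in \eqref{eq:law2} equals
$$
\frac{9}{4\vartheta^2}\left(\frac{3\sqrt\pi}4\,\vartheta^{-3/2}+\frac1\vartheta\right)^{-2}.
$$
The formula in \cite{CWX} has $1/2$ in place of $1/\vartheta$, so the two agree only when $\vartheta=2$.
\end{remark}

\begin{remark}
For $H>3/4$, the limit in \cite{CWX} has the Rosenblatt variable $R_1$ of \cite[Section 2]{HNZ} in place of $J(K)$. That variable is the $L^2$ limit of the double fBm integrals of $2^n\sum_i\mathbf 1_{A_i}\otimes\mathbf 1_{A_i}$, where the $A_i$ are the dyadic intervals of length $2^{-n}$ in $[0,1]$. Since $0\le K(x,y)<k(x-y)$ a.e.,
$$
\E R_1^2=2\lim_n\sum_{i,j}4^n\Big(\int_{A_i\times A_j}k(x-y)\,dx\,dy\Big)^2=2\int_{[0,1]^2}k(x-y)^2dx\,dy>\E J(K)^2 .
$$
The two laws therefore differ. In this regime the term $(x+y)^{2H-2}$ survives in the limit.
\end{remark}

\section{Appendix}

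\subsection{Proof of the main theorems}

We start with the covariance. Put $g(x)=e^{-\vartheta|x|}/(2\vartheta)$ and $\rho=g+g*k$. Note that
$$
\rho(0)=\frac1{2\vartheta}+\alpha_H\Gamma(2H-1)\vartheta^{-2H}=p .
$$

\begin{lem}\label{lem:cov}
For $s,h\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $0\le r(s,s+h)\uparrow\rho(h)$ as $s\uparrow\infty$.
\item[(ii)] $r(s,s+h)=\vartheta^{-2}K(s,s+h)+o(h^{-\beta})$ as $\min(s,h)\to\infty$.
\item[(iii)] $\rho(h)\le C(1+h)^{-\beta}$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:inner},
\begin{equation}\label{eq:r}
r(s,s+h)=(1-e^{-2\vartheta s})\,g(h)+\int_0^\infty\!\!\int_0^\infty e^{-\vartheta(a+b)}K(s-a,s+h-b)\,da\,db .
\end{equation}

(i) By \eqref{eq:Kmono}, the double integral is nonnegative and increases to
$$
\int_0^\infty\!\!\int_0^\infty e^{-\vartheta(a+b)}k(h+a-b)\,da\,db=(g*k)(h).
$$

(ii) We have $\sup_y\int_0^\infty e^{-\vartheta a}k(y+a)\,da<\infty$. Hence the first term of \eqref{eq:r} and the region $b>h/2$ together contribute $O(e^{-\vartheta h/2})$, and
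$$
h^\beta\left(r(s,s+h)-\vartheta^{-2}K(s,s+h)\right)=o(1)+\int_0^\infty\!\!\int_0^\infty e^{-\vartheta(a+b)}D\,da\,db,
$$
where
$$
D=h^\beta\left(\mathbf 1_{\{b\le h/2\}}K(s-a,s+h-b)-K(s,s+h)\right).
$$
Both terms in the bracket lie in $[0,k(h/2)]$, so $|D|\le2\alpha_H$. For fixed $a,b$ and large $s,h$,
$$
D=h^\beta\big(k(h+a-b)-k(h)\big)-h^\beta\big(k(2s+h-a-b)-k(2s+h)\big)=O(1/h).
$$
Dominated convergence gives (ii).

(iii) Letting $s\to\infty$ in (ii) shows that $h^\beta\rho(h)\to\alpha_H\vartheta^{-2}$ as $h\to\infty$. Also $\rho\le p$, by (i) and the Cauchy-Schwarz inequality.
\end{proof}

Next we diagonalize $Q_T$. Let $r_T(x,y)=T\,r(Tx,Ty)$ for $x,y\in[0,1]$.

\begin{lem}\label{lem:Q}
The variable $Q_T-\E Q_T$ has the law of $J(r_T)$, and
\begin{equation}\label{eq:var}
\frac{\Var Q_T}T=4\int_0^1\!\!\int_0^{T(1-x)}r(Tx,Tx+h)^2\,dh\,dx\le CT^{1-\beta}.
\end{equation}
If positive numbers $a_T$ satisfy $T^{1-\beta}/a_T\to0$ and $a_T^{-2}\Var Q_T\to v<\infty$, then
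$$
(Q_T-\E Q_T)/a_T\law\mathcal N(0,v).
$$
\end{lem}

\begin{proof}
The process $Y_x=\sqrt T\,X_{Tx}$, $x\in[0,1]$, has the continuous covariance $r_T$, and $Q_T=\|Y\|_{L^2}^2$. Let $(e_j)$ be an orthonormal basis of eigenfunctions of $r_T$, with eigenvalues $\lambda_j\ge0$. The coordinates $\langle Y,e_j\rangle$ are independent $\mathcal N(0,\lambda_j)$ variables. By Parseval's identity, $\E Q_T=\sum_j\lambda_j$ and $Q_T-\E Q_T$ has the law of $\sum_j\lambda_j(N_j^2-1)$. By (F2) this is the law of $J(r_T)$. In particular $\Var Q_T=2\|r_T\|_{L^2}^2$, which is the equality in \eqref{eq:var}.

If $\lambda_j>0$, then $e_j$ is continuous. Evaluating the eigenvalue equation at a maximum point of $|e_j|$ and using Lemma \ref{lem:cov}(i),(iii), we get
$$
\lambda_j\le\sup_{s\le T}\int_0^Tr(s,t)\,dt\le CT^{1-\beta}.
$$
Since $\sum_j\lambda_j=\E Q_T\le pT$, it follows that $\Var Q_T=2\sum_j\lambda_j^2\le CT^{2-\beta}$.

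Finally, put $\mu_j=\lambda_j/a_T$, so that $\max_j\mu_j\to0$ and $2\sum_j\mu_j^2\to v$. For fixed real $u$,
$$
\E e^{iu(Q_T-\E Q_T)/a_T}=\prod_j\frac{e^{-iu\mu_j}}{\sqrt{1-2iu\mu_j}}=\exp\Big(-u^2\sum_j\mu_j^2+O\Big(\sum_j\mu_j^3\Big)\Big)\to e^{-u^2v/2}.
$$
This proves the last assertion.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:cons}}

By Lemma \ref{lem:cov}(i), $\E X_t^2\uparrow p$, so $\E Q_T/T\to p$. Along $T_n=n^{2/\beta}$, the bound \eqref{eq:var} gives $\Var(Q_{T_n}/T_n)\le Cn^{-2}$. This is summable, so $Q_{T_n}/T_n\to p$ a.s. Since $Q_T$ increases with $T$ and $T_{n+1}/T_n\to1$, we obtain $Q_T/T\to p$ a.s.

By \eqref{eq:error}, it remains to show that $X_T^2/T\to0$ a.s. The bound $K(u,v)\le k(u-v)$ gives $\E(\xi_t-\xi_s)^2\le|t-s|+|t-s|^{2H}$. With \eqref{eq:sde}, $\E X_t^2\le p$ and Gaussianity, this yields $\E|X_t-X_s|^4\le C|t-s|^2$ for $|t-s|\le1$. By (F3), $\E\sup_{[n,n+1]}X_t^4\le C$ for all $n$. Hence $\sum_{n\ge1}n^{-2}\sup_{[n,n+1]}X_t^4$ is a.s.\ finite, and its terms tend to zero. \qed

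\subsubsection{Proof of Theorem \ref{th:laws}}

We have $\E|X_T^2-\E X_T^2|\le2p$ and $Q_T/T\to p$. By \eqref{eq:error} and Slutsky's lemma, whenever $a_T\to\infty$,
\begin{equation}\label{eq:slutsky}
\frac{Q_T-\E Q_T}{a_T}\law Z\qquad\text{implies}\qquad\frac T{a_T}\,(\bar\vartheta_T-\vartheta)\law-\frac\vartheta p\,Z .
\end{equation}

\medskip\noindent{\bf Step 1:} Case $H<3/4$, that is, $\beta>1/2$. By Lemma \ref{lem:cov}(i),(iii) and monotone convergence in \eqref{eq:var},
$$
\frac{\Var Q_T}T\to v:=4\int_0^\infty\rho(h)^2\,dh<\infty .
$$
Since $T^{1-\beta}=o(\sqrt T)$, Lemma \ref{lem:Q} and \eqref{eq:slutsky} apply with $a_T=\sqrt T$. They give \eqref{eq:law1} with $V_H=\vartheta^2v$.

It remains to evaluate this constant. The functions $g\in L^1\cap L^2$ and $k\in L^1+L^2$ have the classical Fourier transforms $(\vartheta^2+\omega^2)^{-1}$ and $c_H|\omega|^{1-2H}$, where $c_H=2H\Gamma(2H)\sin\pi H$. By Plancherel's theorem,
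$$
V_H=\frac{2\vartheta^2}\pi\int_0^\infty\frac{(1+c_H\,\omega^{1-2H})^2}{(\vartheta^2+\omega^2)^2}\,d\omega .
$$
For $|q|<1$, Euler's beta integral gives
$$
\frac{2\vartheta^2}\pi\int_0^\infty\frac{\omega^q\,d\omega}{(\vartheta^2+\omega^2)^2}=\frac{\vartheta^{q-1}}\pi\,\Gamma\Big(\frac{1+q}2\Big)\Gamma\Big(\frac{3-q}2\Big)=\frac{(1-q)\,\vartheta^{q-1}}{2\cos(\pi q/2)} .
$$
Expand the square and take $q=0$, $1-2H$ and $2-4H$. With $2\sin^2\pi H=1-\cos2\pi H$, these give the three terms of \eqref{eq:V}.

\medskip\noindent{\bf Step 2:} Case $H=3/4$, that is, $\beta=1/2$ and $\alpha_H=3/8$. The region $h\le1$ contributes at most $4p^2$ to \eqref{eq:var}. On the rest we substitute $h=T^y$ and obtain
$$
\frac{\Var Q_T}{T\log T}=o(1)+4\int_0^1\!\!\int_0^1T^y\,r(Tx,Tx+T^y)^2\,\mathbf 1_{\{T^{y-1}\le1-x\}}\,dy\,dx .
$$
The integrand is bounded by Lemma \ref{lem:cov}(i),(iii). Fix $x,y\in(0,1)$. Then $s=Tx$ and $h=T^y$ tend to infinity, $h/s\to0$, and the indicator is eventually $1$. By Lemma \ref{lem:cov}(ii),
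$$
\sqrt h\;r(s,s+h)=\frac3{8\vartheta^2}\left(1-\sqrt{\frac h{2s+h}}\right)+o(1)\to\frac3{8\vartheta^2}.
$$
Dominated convergence gives $\Var Q_T/(T\log T)\to9/(16\vartheta^4)$. Since $T^{1-\beta}=o(\sqrt{T\log T})$, Lemma \ref{lem:Q} and \eqref{eq:slutsky} with $a_T=\sqrt{T\log T}$ give \eqref{eq:law2}.

\medskip\noindent{\bf Step 3:} Case $H>3/4$, that is, $\beta<1/2$. Take $a_T=T^{1-\beta}$. By Lemma \ref{lem:cov}(ii) and the homogeneity of $K$, for distinct $x,y\in(0,1]$,
$$
r_T(x,y)/a_T=T^\beta r(Tx,Ty)\to\vartheta^{-2}K(x,y).
$$
By Lemma \ref{lem:cov}(i),(iii), these kernels are dominated by $C|x-y|^{-\beta}$, which is square integrable on $[0,1]^2$. So they converge in $L^2([0,1]^2)$, and (F2) gives $J(r_T)/a_T\to\vartheta^{-2}J(K)$ in $L^2(\Omega)$. Lemma \ref{lem:Q} and \eqref{eq:slutsky} now give \eqref{eq:law3}. \qed

\end{document}
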